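# Diversity-aware clustering: tight approximation in deterministic $2^{O(k+t\log t)}$ time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-aware clustering asks for $k$ centers such that each of $t$ possibly intersecting groups contributes a number of centers within a prescribed range. Thejaswi, Gadekar, Ordozgoiti and Gionis gave randomized algorithms with the optimal ratios $1+\frac2e+\epsilon$ for $k$-median and $1+\frac8e+\epsilon$ for $k$-means, in time $2^{O(tk+k\log k)}n^{O(1)}$. For every fixed $\epsilon>0$, we obtain the same ratios deterministically in time $2^{O(k+t\log t)}n^{O(1)}$, meeting every requirement exactly. If each facility lies in at most $\mu$ groups, time $2^{O(\mu k)}n^{O(1)}$ suffices for any number of groups. Under the Exponential Time Hypothesis (ETH), the $O$ cannot be replaced by $o$ in either exponential factor.

## 1 Introduction

A committee should be close to the views of the population it represents. It should also contain enough, but not too many, members of each demographic group. The second demand is awkward because groups intersect: one appointment changes several counts at once.

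Diversity-aware clustering models this task. The population is a set of clients in a metric space, and the candidates are facilities, each belonging to some of $t$ groups. We seek $k$ facilities that respect a lower and an upper bound for every group and minimize the $k$-median or $k$-means cost.

The main theorem of Thejaswi et al. [1, Theorem 5.2] gives ratios $1+\frac2e+\epsilon$ and $1+\frac8e+\epsilon$ for these objectives. Under Gap-ETH, no algorithm that is fixed-parameter tractable (FPT) in $k+t$ has a smaller constant. What remains to be improved is the running time, which their proof bounds by $2^{tk}(k/\epsilon)^{O(k)}n^{O(1)}$. The first factor pays for guessing the groups of every optimal center. The second pays for guessing a nearby client and a radius for every center.

We replace both enumerations. Our results, collected in Table 1, are the following for fixed $\epsilon$.

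- Both ratios are attained by a **deterministic** algorithm in time $2^{O(k+t\log t)}n^{O(1)}$ (Theorem 5.6). The dependence on $k$ is single-exponential, with a base independent of $t$. The time is polynomial when $k=O(\log n)$ and $t=O(\log n/\log\log n)$.
- If each facility lies in at most $\mu$ groups, both ratios are attained in time $2^{O(\mu k)}n^{O(1)}$, whatever $t$ is (Corollary 5.7). For disjoint groups with lower and upper bounds this is $2^{O(k)}n^{O(1)}$.
- Under ETH, even feasibility cannot be decided in time $2^{o(k+t\log t)}n^{O(1)}$ or $2^{o(\mu k)}n^{O(1)}$ (Theorem 4.1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the lower bounds and Section 5 gives the algorithms. Sections 6 and 7 discuss what is left open and conclude.

## 2 Related work

For unconstrained clustering, Cohen-Addad et al. [4] obtained both ratios in time $(k/\epsilon)^{O(k)}n^{O(1)}$ and proved them tight under Gap-ETH. We keep their outer scheme, which first secures a fallback solution within factor three in distance and then maximizes the improvement over it. Dai, Li and Peng [5] locate optimal centers using an auxiliary solution together with clients sampled according to their cost in it.

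Building on Byrka et al. [6], a preprint of OpenAI [7] reaches $1+\frac2e+\epsilon$ in polynomial time for unconstrained $k$-median. A companion preprint [8] gives a recovery procedure that is single-exponential in the number of clusters missed by an anchor solution. Single-exponential guessing from anchors is thus not new. Our Lemma 5.1 is a short deterministic version for both objectives that works for an arbitrary comparison solution.

Diversity-aware $k$-median was introduced in [2]. FPT approximations were given for lower bounds in [3] and for ranges in [1]. Zhang et al. [9] gave parameterized approximation schemes in Euclidean space. Gadekar and Thejaswi [10] obtained ratios $O(\log k)$ and $O(\log^2k)$ in time $(nk^t)^{O(1)}$, even with capacities. A recent preprint [11] obtains the optimal ratios in FPT time under matroid constraints. Range requirements on intersecting groups do not in general define a matroid.

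Several of our tools have close predecessors:

- The tables of Section 5.2 adapt the greedy dynamic programming of Mizrachi et al. [12], and their analysis resembles that of random greedy [13].
- The reweighting in Section 5.4 is a sampled form of continuous greedy [14].
- Frankl and Kupavskii [15] used the spectrum of the disjointness relation to study random matchings. Lemma 5.3 uses the same kind of spectral information.
- Section 4 combines the consistency groups of [10] with the detecting-matrix compression of Knop, Pilipczuk and Wrochna [16].

Our main new step is to show that greedy tables are almost lossless on small random blocks of centers, and that such blocks can be assembled with factor $1-1/e$ while keeping every count exact.

## 3 Diversity-aware clustering problems

Let $(U,d)$ be a finite metric space with rational distances, let $C,F\subseteq U$ be nonempty sets of clients and facilities, and let $1\le k\le|F|$. Put $z=1$ for $k$-median and $z=2$ for $k$-means, and let $\|\cdot\|$ be the $\ell_z$ norm on $\mathbb R^C$. For nonempty $S\subseteq U$ write
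$$d_S(j)=d(j,S),\qquad \operatorname{cost}(S)=\|d_S\|^z,\qquad \rho_z=1+\frac{3^z-1}{e}.$$

**Problem 1 (Div-$k$-Median and Div-$k$-Means).** We are also given groups $G_1,\dots,G_t\subseteq F$ and integers $0\le\alpha_i\le\beta_i$. A set $S\subseteq F$ is *feasible* if $|S|=k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$. Find a feasible set of minimum cost, or report that there is none.

We write $n$ for the encoding length of the input and $\mu\ge1$ for a bound on the number of groups containing one facility. The exponent in $n^{O(1)}$ in our algorithms is an absolute constant.

**Definition 1 (Signature).** A *signature space* is a product $M=\prod_x\{0,\dots,\kappa_x\}$, with all $\kappa_x\ge1$, under the truncated addition $(g\oplus g')_x=\min\{g_x+g'_x,\kappa_x\}$. This operation is commutative and associative. Given labels $\lambda:F\to M$, the *signature* of $S\subseteq F$ is $\lambda(S)=\bigoplus_{f\in S}\lambda(f)$.

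We use four known facts.

- **(F1)** For an absolute constant $c$, one can deterministically compute in polynomial time a set $A$ of at most $k$ points with $\|d_A\|\le c\|d_O\|$ for every $k$-set $O\subseteq F$ [17, 18].
- **(F2)** For $\ell\le m$, one can deterministically compute in time $2^{O(\ell)}m^{O(1)}$ a family of maps $[m]\to[\ell]$ such that every set of at most $\ell$ elements is mapped injectively by one of them [19].
- **(F3)** For $\ell\ge2$, one can compute in time $\ell^{O(1)}$ a $0/1$ matrix with $\ell$ columns and $O(\ell/\log\ell)$ rows that is injective on $\{0,1\}^\ell$ [20]; see also [16]. Equivalently, its kernel contains no nonzero vector of $\{-1,0,1\}^\ell$.
- **(F4)** Under ETH, satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$, even if each clause has at most three literals and each variable occurs in at most three clauses [21, 22].

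## 4 Computational complexity

An algorithm with any approximation ratio decides feasibility, so it suffices to bound the time needed for that.

**Theorem 4.1.** Under ETH, feasibility in Problem 1 cannot be decided

(a) in time $2^{o(k)}n^{O(1)}$, even for $\mu=7$;

(b) in time $2^{k^a}t^{o(t)}n^{O(1)}$, for any constant $a\ge1$.

In particular, time $2^{o(\mu k)}n^{O(1)}$ and time $2^{o(k+t\log t)}n^{O(1)}$ are both impossible.

*Proof.* Take a formula as in (F4) and split its clauses into $k=\lceil m/s\rceil$ *bags* of at most $s$ clauses. For each bag, create one facility for each assignment to its variables that satisfies its clauses. These facilities form a group with requirement exactly one.

For each variable $x$ and each pair of bags $B<B'$ containing it, create a *link*. Its group consists of the facilities of $B$ that set $x$ to true and the facilities of $B'$ that set $x$ to false, again with requirement exactly one. If one facility is chosen per bag, this group contains $0$, $1$ or $2$ chosen facilities, and it contains one exactly when the two bags agree on $x$. So the instance is feasible if and only if the formula is satisfiable.

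There are at most $3m$ links, and each bag is in at most $6s$ of them. Taking $s=1$ proves (a).

For (b), put $\nu=1/(2a)$ and $s=\lceil m^{1-\nu}\rceil$. The links form a multigraph on the bags, which greedy edge coloring splits into at most $12s$ matchings. The groups within one matching are pairwise disjoint.

For each matching with $\ell\ge m^{\nu/2}$ links, take the matrix from (F3). Replace the $\ell$ groups by one group per row, namely the union of the groups that the row selects. Its exact requirement is the number of ones in the row. With one facility per bag, the old counts minus one form a vector in $\{-1,0,1\}^\ell$. Hence the new requirements are equivalent to the old ones.

The smaller matchings contain $O(m^{1-\nu/2})$ links in total. Thus $t=O(m/\log m)$ and $k^a=O(\sqrt m)$, and the instance is built in time $2^{O(s)}m^{O(1)}=2^{o(m)}$. An algorithm as in (b) would contradict (F4). ∎

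## 5 Parameterized approximation algorithms

Throughout, $\delta$ is the reciprocal of a positive integer.

**Overview.** We first guess $O_\delta(k)$ balls such that any solution meeting all of them costs at most about $3^z$ times the optimum. Improving on that bound is a coverage problem. A signature records both the group counts and the balls that are met.

We then split the $k$ optimal centers at random into a constant number of blocks and guess only the signature of each block. A greedy table supplies a substitute for each block with the same signature. The blocks are dependent, since they partition one set. Nevertheless, we show that they cover almost as well as independent Poisson trials.

### 5.1 Enumerating ball systems

**Definition 2 (Ball system).** A *ball system* $\mathcal B$ is a nonempty set of pairs $(y,r)$ with $y\in U$ and $r\ge0$. A set $S$ *hits* $\mathcal B$ if $d(y,S)\le r$ for all its pairs. Put
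$$b_{\mathcal B}(j)=\min_{(y,r)\in\mathcal B}\big(d(j,y)+r\big).$$

By the triangle inequality, $d_S\le b_{\mathcal B}$ whenever $S$ hits $\mathcal B$.

**Lemma 5.1.** In deterministic time $2^{k\operatorname{poly}(1/\delta)}n^{O(1)}$ one can list ball systems, each with at most $9k\delta^{-4}$ balls, such that every $k$-set $O\subseteq F$ hits a listed system $\mathcal B$ with
$$\|b_{\mathcal B}\|\le\big(3+(3c+2)\delta\big)\|d_O\|.$$

*Proof.* We construct $\mathcal B$ from $O$ and count the possibilities for each choice. The algorithm lists all of them.

Compute $A$ by (F1) and call its points *anchors*. Assign each client $j$ to a nearest anchor $a(j)$, discard unused anchors, and let $n_a$ be the number of clients assigned to $a$. If $\|d_O\|=0$, then $\|d_A\|=0$ and $\{(a,0):a\in A\}$ works. So assume $\|d_O\|>0$.

Choose $\Gamma$ with $\|d_O\|\le\Gamma\le2\|d_O\|$. Such a value occurs among the polynomially many numbers $2^id(j,f)$ with $j\in C$, $f\in F$ and $0\le i\le\lceil\log_2|C|\rceil$.

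**Balls at anchors.** For $a\in A$ put
$$u_a=\frac{\delta\Gamma}{\lceil(kn_a)^{1/z}\rceil},\qquad m_a=\Big\lceil\frac{d(a,O)}{u_a}\Big\rceil,$$
and include the ball $(a,m_au_a)$. We have $\sum_an_ad(a,O)^z\le\|d_A+d_O\|^z\le((c+1)\Gamma)^z$. Hölder's inequality therefore gives
$$\sum_am_a\le k+\frac{2k^{1/z}}{\delta\Gamma}\sum_an_a^{1/z}d(a,O)\le k+\frac{2(c+1)k}{\delta}.$$
So there are $2^{O(k/\delta)}$ possible vectors $(m_a)$.

Write $u(j)=u_{a(j)}$. Then $\|u\|\le\delta\Gamma$, and every client satisfies
$$b_{\mathcal B}(j)\le d_A(j)+d(a(j),O)+u(j)\le d_O(j)+2d_A(j)+u(j).\tag{1}$$
Call $j$ *far* if $d_A(j)>d_O(j)$. For all other clients, (1) gives $b_{\mathcal B}(j)\le3d_O(j)+u(j)$. If no client is far, we are done.

**A sample of clients.** Otherwise let $\pi(j)=d_A(j)^z/\|d_A\|^z$ and $s=8k\delta^{-2z}$. Take a prime $q$ between $\max\{s,2|C|\}$ and twice that number. Fix a map $\iota:\mathbb F_q\to C$ with $|\iota^{-1}(j)|\ge q\pi(j)/2$ for all $j$. It exists because $\sum_j\lceil q\pi(j)/2\rceil\le q$.

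Each of the $q^2$ seeds $(x_0,x_1)\in\mathbb F_q^2$ gives a sample $P=\{\iota(x_0+ix_1):0\le i<s\}$. For a uniform seed the $s$ draws are pairwise independent. Chebyshev's inequality shows that $P$ misses a set $J\subseteq C$ with probability at most $2/(s\pi(J))$.

Divide the far clients into at most $k$ classes according to their nearest center in $O$. Order each class by increasing $2d_O(j)+\delta d_A(j)$, and let $J_j$ be the prefix ending at $j$. Call a far client $j$ *missed* if $P\cap J_j=\emptyset$.

The far clients with $\pi(J_j)\le\delta^z/(2k)$ have total mass at most $\delta^z/2$. Every other far client is missed with probability at most $4k/(s\delta^z)=\delta^z/2$. So for some seed the set $Z$ of missed clients has $\pi(Z)\le\delta^z$, that is, $\|d_A\mathbf 1_Z\|\le\delta\|d_A\|$. Fix this seed.

**Balls at sampled clients.** For each far $y\in P$, include the ball $(y,r_y)$, where $r_y$ is $d_O(y)$ rounded up to a multiple of $\delta d_A(y)$. Each sampled client receives either no ball or one of $1/\delta+1$ radii, so there are at most $(1/\delta+2)^s$ choices.

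If $j$ is far and $y\in P\cap J_j$, then $j$ and $y$ share a nearest center. Hence
$$b_{\mathcal B}(j)\le d_O(j)+2d_O(y)+\delta d_A(y)\le3d_O(j)+\delta d_A(j).$$
Using (1) for the missed clients, we obtain
$$b_{\mathcal B}\le3d_O+\delta d_A+2d_A\mathbf 1_Z+u.$$
Taking norms proves the lemma. ∎

### 5.2 Greedy tables for small blocks

A *coverage instance* consists of:

- a finite set $\Omega$ with nonnegative rational weights $w$;
- disjoint nonempty sets $F_1,\dots,F_k$;
- for every $f\in\bigcup_\sigma F_\sigma$, a set $W_f\subseteq\Omega$ and a label $\lambda(f)\in M$.

Write $W(S)=\bigcup_{f\in S}W_f$. For $I\subseteq[k]$, an *$I$-transversal* consists of one element of $F_\sigma$ for each $\sigma\in I$. A *transversal* is a $[k]$-transversal.

For nonnegative weights $v$ on $\Omega$ we build a table $T_v$. Its entry $T_v(I,g)$ is either undefined or an $I$-transversal of signature $g$. For $I=\emptyset$, the only defined entry is $T_v(\emptyset,0)=\emptyset$. For $I\neq\emptyset$, the candidates for $T_v(I,g)$ are the sets
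$$T_v(I\setminus\{\sigma\},g')\cup\{f\},\qquad\sigma\in I,\quad f\in F_\sigma,\quad g'\oplus\lambda(f)=g,$$
formed from defined entries. We store a candidate $S$ maximizing $v(W(S))$, breaking ties by a fixed rule. The table takes $2^k|M|$ times polynomial time to build.

For the analysis, fix a transversal $O=\{o_1,\dots,o_k\}$ with $o_\sigma\in F_\sigma$. Put
$$O_I=\{o_\sigma:\sigma\in I\},\qquad X_v(I)=T_v\big(I,\lambda(O_I)\big).$$
This entry is defined, by induction on $|I|$. An *$\eta$-random* subset of $[k]$ contains each index independently with probability $\eta$.

**Lemma 5.2.** If $0\le\eta<1$ and $I$ is $\eta$-random, then
$$\mathbb E\,v\big(W(X_v(I))\big)\ge\eta(1-\eta)\,v(W(O)).$$

*Proof.* Let $\psi(I)=v(W(X_v(I)))$, $\Psi(\eta)=\mathbb E\,\psi(I)$ and $V=v(W(O))$. For $\sigma\notin I$, the set $X_v(I)\cup\{o_\sigma\}$ is a candidate for $X_v(I\cup\{\sigma\})$. Therefore
$$\sum_{\sigma\notin I}\big(\psi(I\cup\{\sigma\})-\psi(I)\big)\ge\sum_{\sigma\notin I}v\big(W_{o_\sigma}\setminus W(X_v(I))\big)\ge v\big(W(O_{[k]\setminus I})\big)-\psi(I).\tag{2}$$

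Differentiating the polynomial $\Psi$ gives
$$\Psi'(\eta)=\sum_\sigma\mathbb E\big[\psi(I\cup\{\sigma\})-\psi(I\setminus\{\sigma\})\big].$$
The difference in brackets is independent of the event $\sigma\notin I$. So the left side of (2) has expectation $(1-\eta)\Psi'(\eta)$.

Each element of $W(O)$ lies in $W(O_{[k]\setminus I})$ with probability at least $1-\eta$. Hence $(1-\eta)\Psi'+\Psi\ge(1-\eta)V$, and
$$\Big(\frac{\Psi}{1-\eta}\Big)'\ge\frac V{1-\eta}\ge V.$$
Integrating from $\Psi(0)=0$ completes the proof. ∎

### 5.3 A Poisson bound for random partitions

Whether $X_v(I)$ covers a given element need not be monotone in $I$, so negative association does not apply. The next lemma needs no monotonicity.

**Lemma 5.3.** Let $R$ be a finite set and let $\varphi:2^R\to[0,1]$ be arbitrary. Place each element of $R$ independently and uniformly in one of the blocks $I_1,\dots,I_L$, and let $p=\mathbb E\,\varphi(I_1)$. Then
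$$\mathbb E\prod_{r=1}^L\big(1-\varphi(I_r)\big)\le e^{-Lp}+\tau_L,\qquad\tau_L=\frac{3(1+\ln L)^{3/2}}{\sqrt L}.$$

*Proof.* Let $H_m$ be the $m$-th harmonic number, with $H_0=0$. We first show, by induction on $L$ and for all $R$ and $\varphi$, that
$$\mathbb E\prod_{r=1}^L\big(1-\varphi(I_r)\big)\le e^{-Lp}+2H_{L-1}\sqrt p.\tag{3}$$
For $L=1$ this says $1-p\le e^{-p}$.

Let $L\ge2$, $\theta=1/(L-1)$ and $p'=\mathbb E[\varphi(I_2)\mid I_1]$. Given $I_1$, the other blocks form a uniform partition of $R\setminus I_1$ into $L-1$ blocks. Also $\mathbb E\sqrt{p'}\le\sqrt p$. Abbreviate $\varphi(I_1)$ to $\varphi$. By the induction hypothesis it suffices to prove
$$\mathbb E\big[(1-\varphi)e^{-(L-1)p'}\big]\le e^{-Lp}+2\theta\sqrt p.\tag{4}$$

**Reduction to the linear part.** Put $\xi_\sigma(I)=\mathbf 1[\sigma\in I]-1/L$. The products $\prod_{\sigma\in T}\xi_\sigma$, for $T\subseteq R$, form an orthogonal basis under the law of $I_1$. Let $\varphi_m$ be the component of $\varphi$ on the sets with $|T|=m$, so that $\varphi_0=p$.

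A direct calculation gives $\mathbb E[\xi_\sigma(I_2)\mid I_1]=-\theta\,\xi_\sigma(I_1)$. Since the elements are placed independently, $p'=\sum_m(-\theta)^m\varphi_m$. With $h=\varphi_1$ this reads
$$(L-1)p'=(L-1)p-h+\zeta,\qquad\zeta=\sum_{m\ge2}(-1)^m\theta^{m-1}\varphi_m.$$
Orthogonality gives $\mathbb E\zeta^2\le\theta^2\,\mathbb E\varphi^2\le\theta^2p$.

For $x\ge0$ and any real $x'$ we have $e^{-x}\le e^{-x'}+|x-x'|$. Apply this with $x=(L-1)p'$ and $x'=(L-1)p-h$. The left side of (4) is then at most
$$e^{-(L-1)p}\,\mathbb E\big[(1-\varphi)e^h\big]+\theta\sqrt p.\tag{5}$$

**The linear part.** We have $h=\sum_\sigma a_\sigma\xi_\sigma$, where
$$a_\sigma=\mathbb E[\varphi\mid\sigma\in I_1]-\mathbb E[\varphi\mid\sigma\notin I_1]\in[-1,1].$$
Let $V=\mathbb Eh^2\le p\le1$. The summands of $h$ are independent, have mean zero and are at most $1$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^h\le e^V$. Moreover,
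$$\mathbb E[\varphi e^h]\ge\mathbb E[\varphi(1+h)]=p+V.$$
The terms linear in $V$ cancel:
$$\mathbb E\big[(1-\varphi)e^h\big]\le e^V-V-p\le1+V^2-p\le e^{-p}+p^2.$$
Finally, $p^2e^{-(L-1)p}\le\theta p\le\theta\sqrt p$. Substituting into (5) proves (4), and hence (3).

**A uniform error term.** Put $p_0=(\ln L)/L$. If $p\le p_0$, the lemma follows from (3) and $H_{L-1}\le1+\ln L$. Otherwise replace $\varphi$ by $(p_0/p)\varphi$, which can only increase the product. Then (3) bounds its expectation by $1/L+2H_{L-1}\sqrt{p_0}\le\tau_L$. ∎

### 5.4 Coverage with a prescribed signature

Choose an integer $L\ge2$ with $2\tau_L\le\delta$ and $L=O(\delta^{-3})$. Put $N=L^4$ and $\gamma=L/N$.

> **Algorithm 1.** For every sequence $(J_1,g_1),\dots,(J_N,g_N)$ in $2^{[k]}\times M$:
>
> 1. Set $v_1=w$.
> 2. For $i=1,\dots,N$, build $T_{v_i}$ and let $Y_i=T_{v_i}(J_i,g_i)$. Abandon the sequence if this entry is undefined. Obtain $v_{i+1}$ from $v_i$ by dividing the weights in $W(Y_i)$ by $1+\gamma$.
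> 3. For every partition of $[k]$ into possibly empty blocks $I_1,\dots,I_L$, all $i_1,\dots,i_L\in[N]$ and all $g'_1,\dots,g'_L\in M$, output $\bigcup_rT_{v_{i_r}}(I_r,g'_r)$ if these entries are defined.

**Theorem 5.4.** Algorithm 1 runs in time $(2^k|M|)^{\operatorname{poly}(1/\delta)}n^{O(1)}$. For every transversal $O$ it outputs a transversal $S$ with $\lambda(S)=\lambda(O)$ and
$$w(\Omega\setminus W(S))\le\Big(1-\frac1e\Big)w(\Omega\setminus W(O))+\Big(\frac1e+\delta\Big)w(\Omega).$$

*Proof.* There are $(2^k|M|)^N$ sequences, and each leads to at most $L^kN^L|M|^L$ outputs. The weights grow by $O(N\log L)$ bits. This gives the running time.

We now define a distribution over the outputs. Take $J_1,\dots,J_N$ independent and $(1/L)$-random, and set $g_i=\lambda(O_{J_i})$. Independently, take a uniform partition $I_1,\dots,I_L$ and independent uniform indices $i_1,\dots,i_L$. Let
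$$S=\bigcup_{r=1}^LX_{v_{i_r}}(I_r).$$
This is always a transversal in the output, and $\lambda(S)=\bigoplus_r\lambda(O_{I_r})=\lambda(O)$. It suffices to bound its expected uncovered weight. The case $w(\Omega)=0$ is trivial, so scale to $w(\Omega)=1$ and put $u^*=w(\Omega\setminus W(O))$.

**The weights decrease.** Let $\Delta_i=v_i(\Omega)-u^*$. Since $v_i\le w$, we have $v_i(W(O))\ge\Delta_i$. Round $i$ removes weight $\frac\gamma{1+\gamma}v_i(W(Y_i))$, and $J_i$ is independent of $v_i$. Lemma 5.2 gives
$$\mathbb E[\Delta_{i+1}\mid J_1,\dots,J_{i-1}]\le\Big(1-\frac{1-1/L}{N(1+\gamma)}\Big)\Delta_i.$$
Here $(1-1/L)/(1+\gamma)\ge1-2/L$ and $\Delta_1=1-u^*\ge0$. Iterating,
$$\mathbb E\,v_{N+1}(\Omega)\le u^*+e^{-1+2/L}(1-u^*)\le\Big(1-\frac1e\Big)u^*+\frac1e+\frac2L.\tag{6}$$

**The weights predict what $S$ misses.** Fix $\omega\in\Omega$. Let $Z_i=\mathbf 1[\omega\in W(Y_i)]$ and $p_i=\mathbb E[Z_i\mid J_1,\dots,J_{i-1}]$. Condition on $J_1,\dots,J_N$ and define
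$$\varphi(I)=\frac1N\sum_{i=1}^N\mathbf 1\big[\omega\in W(X_{v_i}(I))\big].$$
Given the partition, $S$ misses $\omega$ with probability $\prod_r(1-\varphi(I_r))$. The block $I_1$ is a fresh $(1/L)$-random set, so $L\,\mathbb E\varphi(I_1)=\gamma\sum_ip_i$. Lemma 5.3 yields
$$\Pr[\omega\notin W(S)\mid J_1,\dots,J_N]\le e^{-\gamma\sum_ip_i}+\tau_L.$$

The variables $Z_i-p_i$ are martingale differences of absolute value at most one. Hence
$$\mathbb E\Big|\gamma\sum_i(Z_i-p_i)\Big|\le\gamma\sqrt N=\frac1L.$$
The function $e^{-x}$ is $1$-Lipschitz for $x\ge0$, and $e^{-\gamma}\le1/(1+\gamma)$. Therefore
$$\Pr[\omega\notin W(S)]\le\mathbb E\,(1+\gamma)^{-\sum_iZ_i}+\frac1L+\tau_L.$$

Multiply by $w(\omega)$ and sum over $\omega$. The first term becomes $\mathbb E\,v_{N+1}(\Omega)$. The theorem now follows from (6) and $3/L+\tau_L\le2\tau_L\le\delta$. ∎

### 5.5 FPT approximation algorithm for Div-$k$-Median and Div-$k$-Means

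We first treat any constraint that depends only on a signature.

**Theorem 5.5.** Given a clustering instance, labels $\lambda:F\to M$ and $\epsilon\in(0,1]$, one can deterministically list $k$-subsets of $F$ in time $(2^k|M|)^{\operatorname{poly}(1/\epsilon)}n^{O(1)}$ so that, for every $k$-set $O\subseteq F$, some listed $S$ satisfies
$$\lambda(S)=\lambda(O)\qquad\text{and}\qquad\operatorname{cost}(S)\le(\rho_z+\epsilon)\operatorname{cost}(O).$$

*Proof.* Consider each ball system $\mathcal B$ from Lemma 5.1 and each surjective map $F\to[k]$ from (F2). Run Algorithm 1 on the following coverage instance, and collect all outputs.

- The sets $F_1,\dots,F_k$ are the color classes of the map.
- The signature space is $M\times\{0,1\}^{\mathcal B}$. The label of $f$ is $\lambda(f)$ followed by the bits $\mathbf 1[d(y,f)\le r]$ for $(y,r)\in\mathcal B$.
- For each client $j$, cut the interval $[0,b_{\mathcal B}(j)^z)$ at the values $d(j,f)^z$. Each piece $[x,x')$ is a separate element of $\Omega$ with weight $x'-x$. It belongs to $W_f$ exactly when $d(j,f)^z\le x$.

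**Running time.** The new signature space has at most $2^{9k\delta^{-4}}|M|$ elements. For $\delta=\Theta(\epsilon)$, the bound follows from Lemma 5.1, (F2) and Theorem 5.4.

**Approximation ratio.** By construction,
$$w(\Omega)=\|b_{\mathcal B}\|^z,\qquad w(\Omega\setminus W(S))=\sum_j\min\{d_S(j),b_{\mathcal B}(j)\}^z.$$
The second quantity equals $\operatorname{cost}(S)$ whenever $S$ hits $\mathcal B$.

Take the system that Lemma 5.1 provides for $O$, and a map that is injective on $O$. Theorem 5.4 gives a set $S$ with the same extended signature as $O$. Thus $\lambda(S)=\lambda(O)$, and $S$ hits $\mathcal B$ because $O$ does. Consequently
$$\operatorname{cost}(S)\le\Big[1-\frac1e+\Big(\frac1e+\delta\Big)\big(3+(3c+2)\delta\big)^z\Big]\operatorname{cost}(O).$$
The bracket is $\rho_z+O(\delta)$, which is at most $\rho_z+\epsilon$ for a suitable $\delta=\Theta(\epsilon)$. ∎

**Theorem 5.6 (Main theorem).** For every $\epsilon\in(0,1]$, there are deterministic algorithms with ratio $1+\frac2e+\epsilon$ for Div-$k$-Median and $1+\frac8e+\epsilon$ for Div-$k$-Means that run in time
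$$\big(2^k(k+1)^t\big)^{\operatorname{poly}(1/\epsilon)}n^{O(1)}\ \le\ 2^{\operatorname{poly}(1/\epsilon)\,(k+t\log t)}\,n^{O(1)}.$$

*Proof.* Apply Theorem 5.5 with $M=\{0,\dots,k\}^t$ and $\lambda(f)_i=\mathbf 1[f\in G_i]$. The signature of a $k$-set is its vector of group counts. So any $k$-set with the signature of an optimal solution is feasible. Return the cheapest feasible set in the list, and report infeasibility if there is none. The second time bound follows from $(k+1)^t\le e^{k+1}\,t!$. ∎

As observed in [1], these ratios are optimal under Gap-ETH already for $t=1$, by [4, Theorem 2].

**Corollary 5.7 (Bounded overlap).** The same ratios are attained deterministically in time $2^{\operatorname{poly}(1/\epsilon)\,\mu k}n^{O(1)}$.

*Proof.* An optimal set $O$ meets at most $\ell=\min\{t,\mu k\}$ groups. Using (F2), guess a map $h:[t]\to[\ell]$ that is injective on these groups. Guess also the numbers
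$$m_x=\sum_{i:\,h(i)=x}|O\cap G_i|\qquad(x\in[\ell]).$$
Their sum is at most $\mu k$, so there are at most $4^{\mu k}$ choices.

Call group $i$ *banned* if $\beta_i<m_{h(i)}$, or if some $i'\ne i$ has $h(i')=h(i)$ and $\alpha_{i'}>0$. Delete all facilities in banned groups. For the correct guess, no group met by $O$ is banned, because $h$ is injective on those groups and they include every group with a positive lower bound. So $O$ survives.

Let $M=\prod_x\{0,\dots,m_x+1\}$, which has at most $4^{\mu k}$ elements. Let $\lambda(f)_x$ be the number of groups $i$ with $f\in G_i$ and $h(i)=x$, truncated at $m_x+1$. Apply Theorem 5.5 to the surviving facilities.

A set $S$ with $\lambda(S)=\lambda(O)$ satisfies $\sum_{i:h(i)=x}|S\cap G_i|=m_x$ for all $x$. It avoids the banned groups, and for every other group $|S\cap G_i|\le m_{h(i)}\le\beta_i$. If $\alpha_i>0$, then all other groups with the same hash value are banned, so
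$$|S\cap G_i|=m_{h(i)}=|O\cap G_i|\ge\alpha_i.$$
Thus $S$ is feasible. Return the cheapest feasible set found over all guesses. ∎

**Table 1.** Time needed for ratio $\rho_z+\epsilon$ with $\epsilon$ fixed, omitting factors $n^{O(1)}$.

| Setting | Thejaswi et al. [1], randomized | This paper, deterministic | Excluded under ETH |
|---|---|---|---|
| $t$ intersecting groups | $2^{O(tk+k\log k)}$ | $2^{O(k+t\log t)}$ | $2^{\operatorname{poly}(k)}t^{o(t)}$ |
| At most $\mu$ groups per facility | $2^{O(tk+k\log k)}$ | $2^{O(\mu k)}$ | $2^{o(k)}$ for $\mu=7$ |
| Disjoint groups | $2^{O(k\log k)}$, lower bounds only | $2^{O(k)}$, both bounds | no claim |

## 6 Limitations, future work and open problems

**Limitations.** The polynomial in $1/\epsilon$ in our exponent has high degree, so the bound of [1] is better when $\epsilon$ is very small compared with $1/k$. The tables use exponential space. The algorithms are of theoretical interest only.

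**Future directions.** Theorem 5.5 applies to any condition on the vector of group counts, such as ratios between groups or parities. It would be useful to know whether its exponent on $|M|$ can be made independent of $\epsilon$.

**Open problems.** The lower bound in $k$ from Theorem 4.1(a) uses $\Theta(k)$ groups. It does not show that exponential dependence on $k$ is necessary when $t$ is small. We leave open whether the optimal ratios can be reached in time $f(t,\epsilon)\,n^{O(1)}$.

## 7 Conclusions

The optimal ratios for diversity-aware $k$-median and $k$-means do not require guessing the groups of each center. It is enough to guess the totals of a constant number of blocks. This gives deterministic algorithms with running times $2^{O(k+t\log t)}n^{O(1)}$ and $2^{O(\mu k)}n^{O(1)}$. Under ETH, exponents of these orders are needed in the worst case just to decide feasibility.
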